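# A Local-to-Global Theorem for Clustering amid Structureless Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set may have many meaningful clusterings, each setting aside a different and possibly huge background of noise. We determine when one hierarchical tree captures them all. The notion of "meaningful" is arbitrary, and so is the notion of "structureless" noise, provided that the clusterings share it. If no cluster fits inside a noise set, a tree exists exactly when every three of the clusterings have a common tree. If no cluster fits inside the union of two noise sets, a tree exists exactly when no two clusterings conflict on three points. With unrestricted noise, no bounded number of clusterings decides the question. Given membership tests for the noise model and a consistent rule for clusterings of seven points, we build the tree on $n$ points in $O(n^8)$ steps. Applications include optimal thresholds for center separation at every noise density and for center proximity under sparse noise, when cluster size and radius are given.

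---

Many data sets consist of a few cohesive groups inside a large background that belongs to no group. Kushagra, Samadi and Ben-David [13] proposed to describe this background by its lack of structure, with no bound on its size. They asked for an efficient algorithm that outputs one tree containing every meaningful clustering of every subset whose complement is structureless. They gave such algorithms for two center-based notions of a meaningful clustering, and for one notion of structurelessness: no small ball holds half as many noise points as the smallest cluster has points.

The question behind their work is more general. *Which kinds of cluster structure can be found when all we know about the background is that it lacks structure?* Existing positive results treat one notion at a time, each with its own algorithm. There is a reason for this. When different clusterings discard different points, the obstruction to a common tree can involve arbitrarily many of them.

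We show that structurelessness removes these long obstructions. Suppose only that the noise of one clustering never contains a whole cluster of another. Then any family of clusterings without a common tree has three members without one. If two noise sets together never contain a cluster, the obstruction shrinks to two clusterings and three points. Neither statement involves a metric, a density or the number of clusters.

We then make this principle algorithmic. Listing the meaningful clusterings is not an option, since deciding whether one exists can be NP-hard. Our algorithm works instead with clusterings of at most seven points. Given efficient tests for the noise model, it shows that a tree can be built in polynomial time if and only if there is an efficient, consistent rule for these small clusterings. In particular, take any efficiently checkable notion of niceness that survives the deletion of points and admits trees on noiseless data. Under the two-set condition, it admits an efficiently computable tree amid any amount of noise, with no loss in its parameters.

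## 1 Related Work

Balcan, Blum and Vempala [3] introduced the goal of capturing all plausible clusterings in a tree. Ben-David [6] surveys notions of clusterability and their algorithmic uses. Center proximity is due to Awasthi, Blum and Sheffet [2] and was studied further in [4, 8]. Center separation is due to Ben-David and Haghtalab [7].

The closest work is [13]. Let $t$ be the smallest cluster size and $r$ the largest cluster radius, and suppose that each ball of radius $r$ holds fewer than $t/2$ noise points. Their algorithms handle $\alpha$-center proximity for $\alpha\ge2+\sqrt7$ given $t$, and $\lambda$-center separation for $\lambda\ge4$ given $t$ and $r$. Their lower bounds are at $2+\sqrt3$ and $4$. Given $t$ and $r$, our algorithm reaches $\alpha=2+\sqrt3$. It also tolerates $t-1$ noise points per ball, the most possible, when $\alpha\ge3+2\sqrt2$ or $\lambda\ge6$.

Balcan, Liang and Gupta [5] build a tree under the $(\alpha,\nu)$-good neighborhood property when all clusters have more than $6(\alpha+\nu)n$ points. There the total noise is smaller than every cluster. We remove this restriction and lower the size requirement. Our algorithm is considerably slower than those of [5] and [13].

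Our second phase is the procedure of Aho, Sagiv, Szymanski and Ullman [1] for assembling a tree from rooted triples. Our first phase adapts local consistency from constraint satisfaction [12]. General systems of rooted triples have arbitrarily large minimal obstructions [10], and local consistency does not decide whether they fit a tree [9]. Our contribution is that structureless noise overcomes both barriers. Learning a tree from three-point queries is studied in [11], where the answers come from one true tree, possibly with independent errors. We allow arbitrary answers on all triples that contain a noise point.

### 1.1 Outline

Section 2 gives the definitions, and Section 3 gives examples of noise models. Section 4 contains the main theorems and shows that their hypotheses are needed. Section 5 applies them to center proximity and center separation, and Section 6 to two notions without centers. Proofs omitted from the text are in the appendix.

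## 2 Notation and definitions

Let $X$ be a set of $n$ points. When $X$ carries a metric $d$, we let several points share a location and write $B(c,r)$ for the set of data points within distance $r$ of $c$.

**Definition 1 (Clustering).** *A clustering $\mathcal C$ is a family of disjoint nonempty subsets of $X$, called clusters. Their union $S(\mathcal C)$ is the set of clean points, and $N(\mathcal C)=X\setminus S(\mathcal C)$ is the noise. The restriction of $\mathcal C$ to $Y$ consists of the nonempty sets $A\cap Y$ with $A\in\mathcal C$. We write $xy|z$ if $x$ and $y$ lie in one cluster and $z$ lies in another cluster.*

A *tree* is a family of nonempty subsets of $X$, called nodes, that includes $X$ and all singletons, and in which any two nodes are nested or disjoint. A *pruning* is a partition of $X$ into nodes. The *span* $v(A)$ of a nonempty set $A$ is the smallest node containing it.

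**Definition 2 (Capturing [13]).** *A tree captures $\mathcal C$ if some pruning, restricted to $S(\mathcal C)$, equals $\mathcal C$. A family of clusterings is compatible if one tree captures all its members.*

Equivalently, the tree captures $\mathcal C$ if

$$v(A)\cap S(\mathcal C)=A\qquad\text{for all }A\in\mathcal C.\tag{1}$$

Indeed, (1) makes the spans of the clusters disjoint, and singletons complete them to a pruning.

**Definition 3 (Conflict).** *Two clusterings conflict if, for some points $x,y,z$, one has $xy|z$ and the other has $xz|y$.*

**Definition 4 (Noise model).** *A noise model declares some subsets of $X$ structured and some structureless. Supersets of structured sets are structured. The empty set and all subsets of structureless sets are structureless. The model has order $h\in\{1,2\}$ if no structured set is contained in a union of $h$ structureless sets. A clustering is admissible if its clusters are structured and its noise is structureless.*

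Order 1 says only that noise contains no structure. Every model of order 2 also has order 1.

**Definition 5 (Local rule).** *A pattern is a clustering with at most seven clean points. A local rule is a set $\mathcal R$ of patterns. A clustering obeys $\mathcal R$ if all its restrictions to at most seven points belong to $\mathcal R$. The rule is*

- *consistent for order 1 if every set of at most three of its patterns is compatible;*
- *consistent for order 2 if no two of its patterns conflict.*

A rule may depend on the whole data set. We use the following facts throughout.

**Lemma 6.**

*(a) A node that meets two disjoint nodes contains both.*

*(b) Compatible clusterings do not conflict.*

*(c) Suppose $\mathcal C$ and $\mathcal C'$ do not conflict, and $A'\in\mathcal C'$ meets both $A\in\mathcal C$ and another cluster of $\mathcal C$. Then $A\cap S(\mathcal C')\subseteq A'$.*

*Proof.* (a) The node is nested with each of the two and cannot lie inside either. (b) By (1), a conflict gives two nodes containing $x$, one with $y$ but not $z$ and one with $z$ but not $y$. (c) Take $x\in A\cap A'$, and take $z\in A'$ in the other cluster. A point $y\in(A\cap S(\mathcal C'))\setminus A'$ would give a conflict. □

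## 3 Justification of structureless noise

Definition 4 covers several natural descriptions of a background.

- *Sparse noise.* Call a set structured if it has at least $t$ points in some ball of radius $r$, and structureless if it has at most $b$ points in every such ball. This model has order 1 when $b<t$. It has order 2 when $b<t/2$, which is the condition of [13].
- *A measure of size.* Let $\varphi$ be a monotone, subadditive set function with $\varphi(\emptyset)=0$, and let $b\ge0$. Call $Z$ structured if $\varphi(Z)>2b$, and structureless if $\varphi(Z)\le b$. This model has order 2. For example, $\varphi(Z)=\max_W|Z\cap W|/b_W$, over a list of windows $W$, lets the noise level vary with location and scale.
- *Any monotone property.* Declaring every set without the property structureless gives order 1. In an image, structure may mean containing a solid square of pixels of a given size. The noise may then cover most of the image.

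Order 1 matters because it admits clusters that barely rise above a random background.

**Theorem 7.** *Fix a finite list $\mathcal W$ of windows and $\delta\in(0,1)$. Draw $n_0$ background points independently from a distribution $P$, and add arbitrary further points to form $X$. Put*

$$m_W=n_0P(W),\qquad L=\ln(2|\mathcal W|/\delta),\qquad s_W=\sqrt{2m_WL}+L.$$

*Call $Z$ structured if $|Z\cap W|>m_W+s_W$ for some $W\in\mathcal W$, and structureless otherwise. With probability at least $1-\delta$, the background is structureless, and $X\cap W$ is structured whenever $W$ contains more than $2s_W$ added points.*

*Proof.* By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the background count in every window $W$ is within $s_W$ of $m_W$. Both claims follow. □

When $m_W\gg L$, a window therefore needs only $1+o(1)$ times the background density to count as structured.

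## 4 General notions of niceness

This section contains the following results.

- *Existence under structureless noise.* Section 4.1 shows that three clusterings decide whether a tree exists under order 1, and two decide it under order 2.
- *Positive result under structureless noise.* Section 4.2 constructs the tree in polynomial time from a consistent local rule.
- *Lower bounds.* Sections 4.3 and 4.4 show that three cannot be lowered to two under order 1, that finding one admissible nice clustering can be NP-hard, and that no bounded number suffices under arbitrary noise.

### 4.1 Existence under structureless noise

**Theorem 8.** *Let $\mathfrak F$ be any family of clusterings that are admissible in a common noise model.*

*(a) If the model has order 1, then $\mathfrak F$ is compatible if and only if every subfamily of at most three members is compatible.*

*(b) If the model has order 2, then $\mathfrak F$ is compatible if and only if no two members conflict.*

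*Proof.* The conditions are necessary by definition and by Lemma 6(b). For sufficiency, note that in both cases no two members conflict.

We regard each cluster as labeled by its clustering. For $A\in\mathcal C$ and $A'\in\mathcal C'$, write

$$A\preceq A'\quad\text{if}\quad A\cap S(\mathcal C')\subseteq A'.$$

This relation is reflexive. We claim three further properties.

1. Clusters that intersect are comparable.
2. The relation is transitive.
3. If $A_0\preceq A$ and $A_0\preceq A'$, then $A$ and $A'$ are comparable.

They imply the theorem. Let $V(A)$ be the union of all clusters $A_0\preceq A$. Then $V(A)\cap S(\mathcal C)=A$. Suppose $V(A)$ meets $V(A')$. Then some clusters $A_0\preceq A$ and $A_1\preceq A'$ intersect, and by property 1 we may assume $A_0\preceq A_1$. By properties 2 and 3, $A$ and $A'$ are comparable, so $V(A)$ and $V(A')$ are nested. Hence these sets, together with $X$ and the singletons, form a tree that captures $\mathfrak F$.

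Property 1 is Lemma 6(c). Each of the other two involves at most three clusterings.

*Order 1.* Fix a tree capturing those three clusterings. Among the spans of their clusters, call the inclusion-minimal ones *atoms*. Let $\mu(A)$ be the nonempty set of atoms inside $v(A)$.

Every cluster contains a clean point of each clustering. So every atom meets, and by minimality lies in, a span of each clustering. Thus, for each of the three clusterings $\mathcal C$, the sets $\mu(A)$ with $A\in\mathcal C$ partition the atoms.

If $A$ meets $A'$, their spans are nested, so $\mu(A)$ meets $\mu(A')$. Conversely, if $\mu(A)$ meets $\mu(A')$, the spans are nested, say $v(A)\subseteq v(A')$. The cluster $A$ has a point in $S(\mathcal C')$, and that point lies in $A'$ by (1).

Now $A\preceq A'$ means that $A$ meets no other cluster of $\mathcal C'$. By the last two paragraphs, this holds exactly when $\mu(A)\subseteq\mu(A')$. Property 2 follows. In property 3, both $\mu(A)$ and $\mu(A')$ contain $\mu(A_0)$, so $A$ meets $A'$ and property 1 applies.

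*Order 2.* Every cluster contains a point that is clean in any two prescribed clusterings. In property 3, such a point of $A_0$ lies in $A\cap A'$, and property 1 applies.

For property 2, let $A\preceq A'\preceq A''$. A point of $A$ that is clean in $\mathcal C'$ and $\mathcal C''$ lies in $A'$, and hence in $A''$. Suppose $A$ also meets a cluster $B''\ne A''$ of $\mathcal C''$. Then $B''\preceq A$ by Lemma 6(c). A point of $B''$ that is clean in $\mathcal C$ and $\mathcal C'$ now lies in $A$, hence in $A'$, hence in $A''$. This is impossible, so $A\preceq A''$. □

### 4.2 Positive result under structureless noise

The proof above uses every member of $\mathfrak F$. Algorithm 1 replaces them by patterns that behave like pieces of admissible clusterings: the points that a pattern cannot absorb must be structureless, and the points that can join each of its clusters must be structured.

Let $\Gamma$ be a set of patterns and let $\sigma\in\Gamma$ have at most six clean points. An *extension of $\sigma$ by $x$* is a pattern in $\Gamma$ with clean set $S(\sigma)\cup\{x\}$ whose restriction to $S(\sigma)$ is $\sigma$. If $x\in S(\sigma)$, this is $\sigma$ itself. For $A\in\sigma$, define

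$$\mathrm{Out}(\sigma)=\{x:\sigma\text{ has no extension by }x\},$$

$$\mathrm{In}(\sigma,A)=\{x:\text{some extension of }\sigma\text{ by }x\text{ has the cluster }A\cup\{x\}\}.$$

> **Algorithm 1: A tree from a local rule**
>
> **Input:** $X$, and membership tests for $\mathcal R$, for structured sets and for structureless sets.
>
> **Output:** A tree on $X$.
>
> **Phase 1.** Set $\Gamma=\mathcal R$. While possible, delete a pattern $\sigma\in\Gamma$ for which one of the following holds.
>
> 1. Some restriction of $\sigma$ is not in $\Gamma$.
> 2. $|S(\sigma)|\le6$ and $\mathrm{Out}(\sigma)$ is not structureless.
> 3. $|S(\sigma)|\le6$ and $\mathrm{In}(\sigma,A)$ is not structured for some $A\in\sigma$.
>
> **Phase 2** (the procedure of [1]). Start from the root $X$, and treat each node $Y$ with $|Y|\ge2$ as follows.
>
> 1. Form a graph $G_Y$ on $Y$. Join $x\ne y$ if some member of $\Gamma$ has $xy|z$ with $z\in Y$.
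> 2. If $G_Y$ is connected, fail. Otherwise make its components the children of $Y$.

A surviving pattern need not come from any admissible clustering. The main step in the analysis is that all survivors nevertheless fit in one tree.

**Theorem 9.** *Suppose the noise model has order $h\in\{1,2\}$ and $\mathcal R$ is consistent for order $h$. Then Algorithm 1 does not fail, and its output captures every admissible clustering that obeys $\mathcal R$.*

**Theorem 10.** *Algorithm 1 can be implemented with $O(n^7)$ membership tests and $O(n^8)$ other steps.*

*Proof.* There are $O(n^7)$ patterns. Checking one takes $O(n)$ steps and $O(1)$ tests. Check each pattern once. Whenever a pattern is deleted, mark its $O(n)$ one-point extensions for deletion and recheck its at most seven restrictions with one point fewer. Phase 2 treats $O(n)$ nodes in $O(n^3)$ steps each, using only the three-point patterns. □

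The hypothesis on $\mathcal R$ loses nothing. If a tree captures a family of clusterings, the patterns captured by that tree form a consistent rule which the family obeys. So, for admissible clusterings in a noise model with polynomial-time tests, *a capturing tree is computable in polynomial time if and only if the clusterings obey a consistent local rule that is decidable in polynomial time.*

Call a notion of niceness *hereditary* if restrictions of nice clusterings are nice.

**Corollary 11.** *Consider a hereditary notion of niceness that can be checked in polynomial time. Suppose it admits trees without noise: for each $S\subseteq X$, the nice clusterings with clean set exactly $S$ are compatible. Then, for every noise model of order 2 with polynomial-time tests, a tree capturing all admissible nice clusterings can be computed in polynomial time.*

*Proof.* Let $\mathcal R$ consist of the nice patterns. Two conflicting patterns would restrict to incompatible nice clusterings of the same three points. Apply Theorems 9 and 10. □

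**Corollary 12.** *Suppose an oracle names an "odd one out" in every set of three points. For every noise model of order 2 with polynomial-time tests, one can compute in polynomial time a tree capturing each admissible clustering with the following property: whenever it has $xy|z$ with $x\ne y$, the oracle names $z$.*

*Proof.* Two patterns with this property cannot conflict. □

Here the oracle may answer arbitrarily on triples that contain a noise point, that lie within one cluster, or that meet three clusters.

### 4.3 Lower bounds under structureless noise

We use one example several times. Let $L\ge3$ and $t\ge2$. On a circle of circumference $4L$ with the arc metric, place groups $g_0,\dots,g_{2L-1}$ of coincident points at positions $0,2,\dots,4L-2$. Their sizes alternate between $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. With indices modulo $2L$, define

$$\mathcal C_i=\{g_i\cup g_{i+1},\ g_{i+L}\cup g_{i+L+1}\},\qquad 0\le i<L.\tag{2}$$

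These $L$ clusterings are not compatible. In a capturing tree, each cluster would lie within one child of the root. Consecutive clusters overlap, so one child would contain all of $X$.

Any $L-1$ of them are compatible. If $\mathcal C_i$ is omitted, use the node $g_{i+1}\cup\dots\cup g_{i+L}$ and its complement.

**Theorem 13.** *Let $t\ge2$. In the sparse noise model with $b=\lceil t/2\rceil$, which has order 1, there can be three admissible clusterings that are pairwise compatible but have no common tree.*

*Proof.* Take $L=3$ and $r=1$ in (2). Each cluster has $t$ points in a unit ball. The noise of each clustering consists of two antipodal groups. □

**Theorem 14.** *Given a metric space and an integer $b$, it is NP-hard to decide whether there is a clustering with at least two clusters, each of more than $2b$ points, that has at most $b$ noise points and satisfies $d(x,y)<d(x,z)$ whenever $xy|z$.*

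*Proof.* We reduce from the question of whether a graph on a vertex set $V$ has a vertex cover of size at most $b$, where $b\ge1$. Add disjoint sets $U$ and $W$ of $2b+1$ new points each. Put distance 1 between points of $W$, and between points of $U\cup V$ that do not form an edge. All other distances are 2.

Removing a vertex cover from $U\cup V$ and taking $W$ as the second cluster gives a valid clustering. Conversely, in a valid clustering two distinct clean points share a cluster exactly when they are at distance 1. Some point of $U$ is clean, and all clean vertices lie in its cluster. They form an independent set, so the noise contains a vertex cover. □

By Corollary 11, one can still compute in polynomial time a tree that captures all of these clusterings.

### 4.4 Lower bound under arbitrary noise

**Theorem 15.** *For all $L\ge3$ and $t\ge2$, there are $L$ clusterings with no common tree, any $L-1$ of which are compatible. Each cluster consists of $t$ points in a unit ball, and each clustering has at most $t$ noise points in every unit ball.*

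*Proof.* Use (2). A unit ball contains at most two groups, and they are adjacent. □

Thus, under sparse noise, the number of clusterings needed to decide compatibility is two for $b<t/2$, three for $t/2\le b<t$, and unbounded for $b\ge t$.

## 5 Center Proximity and Center Separation

Let $X$ lie in a finite metric space $M$ of permitted centers, which is part of the input. The proper setting is $M=X$. Given $r,t,b$, we consider clusterings in which each cluster has at least $t$ points, all within distance $r$ of its center, and each ball of radius $r$ contains at most $b$ noise points. Call these *$(r,t,b)$-clusterings*. They are admissible in the sparse noise model.

A clustering has *$\alpha$-center proximity* if $\alpha d(x,s)<d(x,s')$ for every clean point $x$, its center $s$, and every other center $s'$. It has *$\lambda$-center separation* if the distance between any two centers exceeds $\lambda$ times the largest cluster radius.

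For $t\ge2$, the table shows when a tree capturing all such clusterings is guaranteed. The threshold $\lambda=4$ and a lower bound of $2+\sqrt3$ are from [13].

| Noise per ball | Center separation | Center proximity |
|---|---|---|
| $b<t/2$ | exactly for $\lambda\ge4$ | exactly for $\alpha\ge2+\sqrt3$ |
| $t/2\le b<t$ | exactly for $\lambda\ge6$ | for $\alpha\ge3+2\sqrt2$, and not for $\alpha<5$ |
| $b\ge t$ | for no $\lambda$ | for no $\alpha$ |

### 5.1 Positive result under sparse noise

**Definition 16.** *A clustering is $\kappa$-separated if $d(x,z)>\kappa\,d(x,y)$ whenever it has $xy|z$, including the case $x=y$.*

This notion is hereditary. For $\kappa=1$ it is the strict separation of [3], whose connection with $\alpha=2+\sqrt3$ goes back to [2, 8].

**Lemma 17.** *For $\alpha>1$, $\alpha$-center proximity implies $\kappa$-separation with $\kappa=(\alpha-1)^2/(2\alpha)$. For $\lambda>2$, $\lambda$-center separation implies it with $\kappa=(\lambda-2)/2$.*

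*Proof.* Let $x,y$ have center $s$, let $z$ have center $s'\neq s$, and put $D=d(x,z)$. Proximity gives

$$\alpha d(x,s)<D+d(z,s'),\qquad \alpha d(z,s')<D+d(x,s).$$

So both $d(x,s)$ and $d(z,s')$ are less than $D/(\alpha-1)$, and $d(s,s')<D(\alpha+1)/(\alpha-1)$. Also $(\alpha-1)d(y,s)<d(s,s')$. Hence

$$d(x,y)<\frac{D}{\alpha-1}+\frac{(\alpha+1)D}{(\alpha-1)^2}=\frac{2\alpha D}{(\alpha-1)^2}.$$

Under center separation with largest radius $\rho$, we have $d(x,y)\le2\rho$ and $D>(\lambda-2)\rho$. □

**Lemma 18.** *In a metric space, any three 2-separated clusterings are compatible.*

**Theorem 19.** *Given $r,t,b$, one can compute in polynomial time a tree with the following property.*

*(a) If $b<t/2$, it captures all $(r,t,b)$-clusterings with $(2+\sqrt3)$-center proximity or $4$-center separation.*

*(b) If $b<t$, it captures all $(r,t,b)$-clusterings with $(3+2\sqrt2)$-center proximity or $6$-center separation.*

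*Proof.* In (a), the model has order 2 and the clusterings are 1-separated by Lemma 17. Two 1-separated patterns cannot conflict. In (b), the model has order 1 and the clusterings are 2-separated. The 2-separated patterns form a consistent rule by Lemma 18. Apply Theorems 9 and 10. □

Unlike the center proximity algorithm of [13], this one needs $r$. When $r$ is unknown, trying every distance in $M$ gives a list of $O(|M|^2)$ trees.

### 5.2 Lower bounds

**Theorem 20.** *Let $t\ge2$ and $b\ge0$ be integers. In each case below there is an instance on which no tree captures all $(r,t,b)$-clusterings with the stated proximity or separation:*

*(a) $\alpha<2+\sqrt3$, or $\lambda<4$;*

*(b) $b\ge t/2$, and either $\alpha<5$ or $\lambda<6$;*

*(c) $b\ge t$, and any $\alpha$ or $\lambda$.*

*The instances use centers outside $X$. They can be made proper by increasing $b$ by at most four.*

*Proof.* (a) Put $t$ points at each of $0,1,2$ on the line. The clustering that merges the first two groups conflicts with its mirror image. Give it the centers $1-c$ and $2+c$, and let $r=1-c$. For $c=(\sqrt3-1)/2$, every ratio in the definition of proximity equals $2+\sqrt3$. For $c=1/2$, the centers are $4r$ apart.

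(b), (c) In (2), place each center midway between its two groups, and let $r=1$. The centers are $2L$ apart. Each clean point is at distance 1 from its own center and $2L-1$ from the other. Take $L=3$ for (b) and $L$ large for (c). The noise bounds are those of Theorems 13 and 15.

Finally, adding all the centers to $X$ as noise adds at most four points to any ball of radius $r$. □

We leave open the range $5\le\alpha<3+2\sqrt2$ when $t/2\le b<t$.

## 6 Notions without centers

The two notions in this section are not hereditary. Let $\varphi$ be any monotone, subadditive set function with $\varphi(\emptyset)=0$ that can be evaluated in polynomial time. We use the corresponding model of order 2 from Section 3.

### 6.1 Positive result for good neighborhoods

Suppose that each point ranks all of $X$. A *neighborhood* of $x$ is an initial segment of its ranking. A clustering $\mathcal C$ has *$a$-good neighborhoods* if each point of each cluster $A$ has a neighborhood $P$ with

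$$\varphi(A\setminus P)\le a,\qquad \varphi\big((P\setminus A)\cap S(\mathcal C)\big)\le a.$$

**Theorem 21.** *Given $a,b\ge0$, one can compute in polynomial time a tree capturing every clustering $\mathcal C$ that has $a$-good neighborhoods, has $\varphi(N(\mathcal C))\le b$, and has $\varphi(A)>\max\{2b,\ b+4a\}$ for all its clusters $A$.*

*Proof.* Let $\theta=b+2a$. Call a pair of sets $(P,Q)$

- *alike* if $\varphi(P\cap Q)>\theta\ge\varphi(Q\setminus P)$;
- *unlike* if $\varphi(Q\setminus P)>\theta\ge\varphi(P\cap Q)$.

The promised neighborhoods of two clean points are alike if the points share a cluster, and unlike otherwise. Indeed, in each case the set that should be large contains a cluster apart from two error sets of $\varphi$-value at most $a$. The set that should be small is covered by the noise and two such error sets.

Call $(x,y,z)$ *plausible* if these points have neighborhoods $P,Q,Z$, respectively, with $(P,Q)$ alike and $(P,Z)$ unlike. Let $\mathcal R$ consist of the patterns in which $xy|z$ implies that $(x,y,z)$ is plausible. This rule is decidable in polynomial time, and the clusterings in the theorem obey it.

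Suppose both $(x,y,z)$ and $(x,z,y)$ are plausible, using neighborhoods $P$ and $P'$ of $x$. By symmetry assume $P\subseteq P'$. Then $y$ has neighborhoods $Q,Q'$ with $(P,Q)$ alike and $(P',Q')$ unlike. If $Q\subseteq Q'$, then $P\cap Q\subseteq P'\cap Q'$. If $Q'\subseteq Q$, then $Q'\setminus P'\subseteq Q\setminus P$. Either inclusion contradicts the monotonicity of $\varphi$. So no two patterns of $\mathcal R$ conflict, and Theorem 9 applies. □

The setting of [5] is the case $\varphi(Z)=|Z|$, $a=\alpha n$, $b=\nu n$. Their cluster sizes include up to $\nu n$ bad points. In their terms, Theorem 21 needs clusters larger than $\max\{3\nu,\ 2\nu+4\alpha\}n$, in place of $6(\alpha+\nu)n$. If $\varphi$ is instead a maximum count over windows, both the noise and the errors in a neighborhood may far outnumber the points of a cluster.

### 6.2 Positive result for clusters of arbitrary shape

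In a metric space, a *$\rho$-chain* is a sequence of data points $x_0,\dots,x_m$ with

$$\varphi\big(B(x_{i-1},\rho)\cap B(x_i,\rho)\big)>b\qquad\text{for all }1\le i\le m.$$

Call a cluster $A$ *solid* if, for some scale $\rho_A$, any two of its points are joined by a $\rho_A$-chain, and all other clean points are farther than $2\rho_A$ from $A$.

**Theorem 22.** *Given $b$, one can compute in polynomial time a tree capturing every clustering $\mathcal C$ with $\varphi(N(\mathcal C))\le b$ whose clusters are solid and have $\varphi(A)>2b$. The scales may differ between clusters and need not be known.*

*Proof.* Let $D(x,y)$ be the least $\rho$ for which a $\rho$-chain joins $x$ to $y$, or infinity if there is none. It can be computed by trying all distances.

A ball of radius $\rho_A$ that meets $A$ contains no other clean point. Consecutive balls of a chain share a clean point. So every ball of a $\rho_A$-chain starting in $A$ meets $A$, and the chain cannot end in another cluster. Thus $xy|z$ with $x,y\in A$ implies $D(x,y)\le\rho_A<D(x,z)$.

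The patterns in which $xy|z$ implies $D(x,y)<D(x,z)$ do not conflict. Apply Theorem 9 to this rule. □

## Appendix

### A.1 Proof of Theorem 9

**Lemma 23 (after [1]).** *Run Phase 2 on any family $\Gamma$ of clusterings. If it does not fail, its output captures every clustering $\mathcal C$ whose triples $xy|z$ with $x\ne y$ all occur in members of $\Gamma$.*

*Proof.* Suppose the span $Y$ of some $A\in\mathcal C$ contains a point $z\in S(\mathcal C)\setminus A$. Then $|Y|\ge2$ and $A$ is a clique of $G_Y$. So $A$ lies in a child of $Y$, contrary to the definition of a span. □

Let $\mathcal C$ be admissible and obey $\mathcal R$. None of its restrictions to at most seven points is ever deleted. To see this, let $\sigma$ be the first to be deleted. Just before that, all these restrictions are in $\Gamma$. So $\mathrm{Out}(\sigma)\subseteq N(\mathcal C)$, and each $\mathrm{In}(\sigma,A)$ contains a cluster of $\mathcal C$. No deletion rule applies.

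By Lemma 23, it remains to show that Phase 2 does not fail. From now on, "pattern" means a member of the final set $\Gamma$. This set is closed under restriction, and under either order no two of its members conflict.

**Lemma 24 (Sharing a point).** *Let $\sigma,\tau_1,\dots,\tau_h$ be patterns with at most six clean points each, and let $A\in\sigma$. There is a point $x$ by which all these patterns can be extended, with $x$ joining $A$ in $\sigma$.*

*Proof.* The structured set $\mathrm{In}(\sigma,A)$ is not covered by the $h$ structureless sets $\mathrm{Out}(\tau_i)$. □

We describe this operation as *adding a point to $A$ and sharing it with* $\tau_1,\dots,\tau_h$. The point may already be present in some of the patterns. Patterns and clusters keep their names as they are extended. Patterns with different names are extended separately, even if they start out equal.

For ordered pairs of distinct points, write $(x,y)\sqsubset(u,w)$ if some pattern has $x,y,u$ in one cluster and $w$ in another. Here $u$ may equal $x$ or $y$.

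**Lemma 25.** *The relation $\sqsubset$ has no cycle.*

*Proof.* Take a shortest cycle $e_0\sqsubset e_1\sqsubset\dots\sqsubset e_m=e_0$. By definition, $m\ne1$. Let $\sigma_i$ be a pattern on at most four points that witnesses $e_{i-1}\sqsubset e_i$. It has a cluster $A_i$ containing both points of $e_{i-1}$ and the first point of $e_i$, and another cluster $B_i$ containing the second point of $e_i$. Thus $A_{i+1}$ meets both $A_i$ and $B_i$, with indices taken cyclically.

If $m=2$, Lemma 6(c) gives $A_1\cap S(\sigma_2)\subseteq A_2$. This is false because $A_1$ meets $B_2$.

Let $m\ge3$. We extend the patterns so that $A_3$ contains a point $p\in A_1$ and a point $q\in B_1$. Then $e_0\sqsubset(p,q)\sqsubset e_3$, which shortens the cycle.

*Order 2.* Add $p$ to $A_1$ and $q$ to $B_1$, sharing each with $\sigma_2$ and $\sigma_3$. Lemma 6(c) puts both points in $A_2$. A second application puts them in $A_3$.

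*Order 1.* Add $p$ to $A_1$ and $q$ to $B_1$, sharing each with $\sigma_3$. Take a tree capturing the three resulting patterns. By Lemma 6(a),

$$v(A_1)\cup v(B_1)\subseteq v(A_2)\subseteq v(A_3).$$

So $p,q\in v(A_3)\cap S(\sigma_3)=A_3$.

In both cases, no pattern exceeds six points. □

**Lemma 26.** *For every $Y\subseteq X$ with $|Y|\ge2$, the graph $G_Y$ is disconnected.*

*Proof.* Suppose $G_Y$ is connected. Call a cluster of a pattern *active* if both it and another cluster of that pattern meet $Y$. Call a pair of distinct points active if it lies in an active cluster. Every edge of $G_Y$ is active.

By Lemma 25, there is an active pair $f$ such that no active pair $f'$ satisfies $f\sqsubset f'$. We also write $f$ for the set of its two points. This choice has the following consequence.

> **(†)** Let $A\supseteq f$ be a cluster of a pattern $\sigma$. An active cluster $D$ of any pattern that meets $A$ meets no other cluster of $\sigma$.

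Otherwise a point $p\in D\cap A$ and a point $q\in D$ in another cluster of $\sigma$ would form an active pair with $f\sqsubset(p,q)$.

Since $f$ is active, there are $x,z\in Y$ such that $\{f\cup\{x\},\{z\}\}$ is a pattern. Take a path $x=p_0,p_1,\dots,p_m=z$ in $G_Y$. For each $i\ge1$, choose $z_i\in Y$ such that $\{\{p_{i-1},p_i\},\{z_i\}\}$ is a pattern.

We claim that for each $1\le i\le m$ there is a point $a$ for which both of the following are patterns:

$$\sigma=\{A,\{z\}\}\ \text{ with }A=f\cup\{a\},\qquad \rho=\{D,\{z_i\}\}\ \text{ with }D=\{a,p_i\}.$$

The cluster $D$ is active and meets $A$. For $i=m$ it also contains $z$, which contradicts (†). So it suffices to prove the claim.

For $i=1$, take $a=x$. Suppose the claim holds for some $i<m$, and consider the pattern

$$\tau=\{E,\{z_{i+1}\}\}\quad\text{with }E=\{p_i,p_{i+1}\}.$$

It is enough to extend $\sigma$ and $\tau$ until $A$ and $E$ have a common point. Taking that point as the new $a$ and restricting the two patterns then proves the claim for $i+1$.

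*Order 2.* Add a point $u$ to $D$, sharing it with $\sigma$ and $\tau$. By (†), $u\in A$. If $u\in E$, we are done. Otherwise $D$ meets $E$ at $p_i$ and another cluster of $\tau$ at $u$. Add a point $w$ to $E$, sharing it with $\rho$ and $\sigma$. Lemma 6(c) gives $w\in D$, and (†) gives $w\in A$. No pattern exceeds six points.

*Order 1.* Add a point $u$ to $A$, sharing it with $\tau$. Then add a point $w$ to $E$, sharing it with $\sigma$. If $u\in E$ or $w\in A$, we are done.

Suppose neither holds, and let $B\ne A$ be the cluster of $\sigma$ containing $w$. The pattern $\sigma$ has at most six points, so we can add a point $q$ to $B$ and share it with $\rho$. Take a tree capturing the resulting patterns $\sigma,\rho,\tau$.

By (1), $u\in v(A)\setminus v(E)$ and $w\in v(E)\setminus v(A)$. So $v(A)$ and $v(E)$ are disjoint. The node $v(D)$ meets them at $a$ and $p_i$, and therefore contains both. In particular, it contains $w$. It thus meets the disjoint nodes $v(A)$ and $v(B)$, so it contains $v(B)$. Hence $q\in v(D)\cap S(\rho)=D$, contrary to (†). □

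Phase 2 therefore never fails, and Theorem 9 is proved.

### A.2 Proof of Lemma 18

Run Phase 2 on the three clusterings. By Lemma 23, it suffices to show that it does not fail.

Suppose it fails at $Y$. Restrict the clusterings to $Y$ and discard those left with fewer than two clusters. The result is an *obstruction*: a nonempty list of at most three 2-separated clusterings, each with at least two clusters, whose clusters have a connected intersection graph. Choose an obstruction that minimizes the sum of the cluster sizes.

Let $\Lambda$ be the largest diameter of a cluster. It is positive, since otherwise connectivity would make all distances between these points zero. Take a cluster $A$, in a clustering $\mathcal C$, and points $p,u\in A$ with $d(p,u)=\Lambda$. Color the clusters of the other clusterings red and blue, one color for each clustering. A *piece* is the union of a connected component of the colored clusters.

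**Pieces have diameter at most $2\Lambda$.** Join two distinct points of a piece by a sequence $x_0,\dots,x_m$ in which consecutive points share a colored cluster, with $m$ as small as possible. The clusters used are distinct and alternate in color. Put $\ell_i=d(x_{i-1},x_i)\le\Lambda$. For $1<i<m$, the points $x_{i-1}$ and $x_i$ lie in different clusters of one color, so

$$\ell_i>2\ell_{i-1}\qquad\text{and}\qquad\ell_i>2\ell_{i+1}.\tag{3}$$

This cannot hold for two consecutive indices. So $m\le3$, and the total length is at most $2\Lambda$.

**Three distinct pieces meet $A$.** The points $p$ and $u$ lie in distinct pieces $K_p$ and $K_u$. Otherwise one of them could be removed from $A$ without destroying connectivity, contrary to minimality. Every point of $S(\mathcal C)\setminus A$ is farther than $2\Lambda$ from both $p$ and $u$, so neither piece contains such a point.

By connectivity, a third piece $K$ contains a point $x\in A$ and a point $z\in S(\mathcal C)\setminus A$. Let $e=\max\{d(x,p),d(x,u)\}$. Then

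$$d(x,z)>2e\ge\Lambda.\tag{4}$$

So a shortest sequence from $x$ to $z$ has $m\ge2$, and $K$ has clusters of both colors.

**The points $p$ and $u$ lie in clusters of different colors.** The colored clusters in $K_u$ meet only each other and $A$, so deleting them preserves connectivity. By minimality, this deletion must leave some color with a single cluster, which lies in $K$. That color occurs in $K_u$ and not in $K_p$. Symmetrically, the other color occurs in $K_p$ and not in $K_u$.

Thus, for each color, one of $p,u$ lies in a cluster of that color outside $K$. Apply 2-separation to the first two steps of the sequence from $x$ to $z$. This gives $2\ell_1<e$ and $2\ell_2<e+\ell_1$. If there is a third step, (3) gives $2\ell_3<\ell_2$. Therefore

$$d(x,z)<\frac e2+\frac{3e}4+\frac{3e}8<2e,$$

which contradicts (4). □
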